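# Ring All-Reduce under a Deadline: Coded Protocol Design and Exact Linear Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Satellite federated learning averages the models in each orbit by all-reduce over a ring of inter-satellite links. These links have substantial delays, and their rates may differ and change over time. This paper asks how large a model can be summed exactly by a given deadline. For every ring with known time-varying rates and delays, and no overtaking on a link, we determine this capacity exactly for linear protocols over any field and for differentiable protocols over the reals. It is the value of a small linear program, and it is attained by erasure-coding the model and forwarding partial sums in both directions. If the deadline is too short for a signal to circle the ring, the protocol is optimal among all codes over a finite field, and all-reduce is as fast as the hardest point-to-point transfer. On a uniform ring of $K$ satellites we obtain the whole trade-off for arbitrary codes: $R\ge\lfloor K/2\rfloor$ rounds require a bandwidth cost of exactly $\max\{R/(2R-K+2),(K-1)/K\}$. Linear protocols that never mix model coordinates can need asymptotically $3/2$ times as much. For other rings and deadlines, nonlinear codes gain at most a factor of two, and whether they gain at all is left open.

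## I. Introduction

Low-earth-orbit constellations collect more data than they can send to the ground, which has motivated training models on board. Ground contacts are short and slow, whereas the laser inter-satellite links (ISLs) of one orbit form a fast ring. The FedMega architecture of Shi et al. [1] therefore performs most model averaging inside the orbits, using ring all-reduce [2]. The speed of this operation sets the cost of every intra-orbit aggregation.

Shi et al. describe their all-reduce as time-optimal when ISL rates are uniform. They also point out that it is held back by the slowest link when rates differ or fluctuate. This raises a basic question: given the rates and delays of a ring, what is the fastest way for all satellites to learn the sum?

### A. Challenges and Related Works

*1) Challenges for intra-orbit aggregation.* Light takes about $0.14$ s to circle an orbit at an altitude of 500 km. Sending the $0.5$ GB model of [1] over one of its 10 GB/s links takes $0.05$ s. Delay is thus as important as bandwidth, and long-run throughput does not determine the completion time. With time-varying rates, the bottleneck also moves around the ring during the operation.

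*2) Recent studies of all-reduce.* Zhou and Sun [3] study the long-run rate on static networks under arbitrary coding. On a ring with unit rates they bound it between $K/(K-1)$ and $2$. Bandwidth-optimal reduction and broadcast schedules on general static networks are studied in [4], [5]. Trade-offs between rounds and bandwidth have been computed for uncoded schedules on small topologies [6] and studied on tori [7]. Breadth-first schedules are bandwidth-optimal on a ring in about $K$ rounds [8]. Degraded links are considered in [9], and the standard ring algorithm with random delays is analyzed in [10].

*3) Recent studies of coding for sums.* Multicast from one source attains the min-cut bound [11]. For sums, min-cut conditions suffice for scalar computation with two sources or two terminals, but not in general [12]. General sum-networks are as hard as multiple-unicast networks [13]. Munim and Ramamoorthy [14] use coding on a ring to reduce communication when an approximate sum is enough.

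*4) Limitations of existing studies.* These works let the time horizon grow, restrict the protocol, or relax exactness. To our knowledge, the finite-deadline capacity of all-reduce under coding was not known even for the uniform ring.

### B. Contributions

1. We give a coded all-reduce protocol that attains the linear capacity of every ring in our model, for every deadline. We also give an exact formula for this capacity (Theorem 1). Rates and delays may depend on the link, the direction and the time.
2. We show that the protocol attains the cut-set bound when no signal can circle the ring by the deadline. It is then optimal among all codes (Theorem 2).
3. For uniform rings we determine the exact round–bandwidth trade-off, both for arbitrary codes and for linear protocols that treat coordinates separately (Theorem 3). The two differ, so coding is necessary.
4. We evaluate the linear capacity of large rings with independent link outages (Corollary 1).

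The proofs use several standard tools: time-expanded cuts, min-plus recursions for queues in series, uncrossing, transposition of linear networks, and Shearer's inequality. The main new step is to show that the queueing constraints of one simple protocol match, after uncrossing, a family of rank inequalities satisfied by every linear protocol.

### C. Organization and Notations

Section II gives the model and Section III the protocol. Section IV states the capacity results, and Section V evaluates them numerically. The proofs are in the Appendix.

*Notations:* $\mathbb F$ is a field, and a symbol is an element of $\mathbb F$. We write $u_+=\max\{u,0\}$ and $\mathbf 1\{\cdot\}$ for an indicator. For a vector $q=(q_0,\dots,q_{K-1})$ and integers $j<i$, we put $q(j,i)=\sum_{v=j}^{i-1}q_{v\bmod K}$.

## II. System Model

### A. Ring Network

An orbit has $K\ge3$ satellites. We index them by integers, with $v$ and $v+K$ denoting the same satellite. Edge $v$ consists of the clockwise link $v\to v+1$ and the anticlockwise link $v+1\to v$.

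Time is an integer between $0$ and the deadline $T$. At time $t$, each link has an integer rate $\gamma(t)\ge0$ and an integer delay $\delta(t)\ge1$. Symbols sent at time $t$ arrive at time $t+\delta(t)$. There is no overtaking, meaning that $t+\delta(t)$ is nondecreasing on each link. Symbols that would arrive after $T$ are discarded. The rates and delays of all links form the *trace*, which is known to the designer. Local storage and computation are free.

### B. Protocols and Capacity

In an *$(n,N)$-protocol*, satellite $v$ holds $x_v\in\mathbb F^n$, and each link carries at most $N\gamma(t)$ symbols at time $t$, on a schedule that does not depend on the inputs. Each symbol is a function of the sender's input and of the symbols that have reached the sender by the sending time. At time $T$, every satellite must output
$$S=x_0+\dots+x_{K-1}$$
for all inputs. Weighted averages are covered by scaling the inputs first.

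The *linear capacity* $C_{\rm lin}$ is the supremum of $n/N$ over protocols whose encoders and decoders are $\mathbb F$-linear. For finite $\mathbb F$, the *capacity* $C$ is the supremum over all protocols. Over $\mathbb R$, differentiable protocols do no better than linear ones, since differentiating at a fixed input gives a linear protocol with the same schedule.

### C. Cut Quantities

Let $c_v^+(s,t)$ be the sum of the rates of link $v\to v+1$ over those sending times that are at least $s$ and whose arrival time is less than $t$. Define $c_v^-(s,t)$ likewise for $v+1\to v$. Both vanish when $t\le s+1$. For integers $j<k<i$, put
$$A(j,k)=\min_t\sum_v c_v^+(t_v,t_{v+1}),\qquad B(i,k)=\min_t\sum_v c_v^-(t_{v+1},t_v).\tag{1}$$
The minima run over integer sequences $(t_v)_{v\in\mathbb Z}$, called *profiles*.

- For $A(j,k)$, the profile is nondecreasing, equals $0$ for $v\le j$, and equals $T+1$ for $v\ge k$.
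- For $B(i,k)$, the profile is nonincreasing, equals $T+1$ for $v\le k$, and equals $0$ for $v\ge i$.

By the max-flow min-cut theorem, $A(j,k)$ is the amount that $j$ can relay clockwise to $k$ by the deadline. Similarly, $B(i,k)$ is the amount that $i$ can relay anticlockwise to $k$. Both can be computed by dynamic programming.

An *interval* is a pair $[j,i]$ of integers with $i-j\ge2$. It covers the edges $j,\dots,i-1$, and it is *short* if $i-j\le K$. Its *weight* is
$$W(j,i)=\min_{j<k<i}\,[A(j,k)+B(i,k)].$$
Weights are unchanged by translation by $K$. Finally, put
$$\kappa=\min_jW(j,j+K),\qquad \Gamma=\min_k\,[A(k-K,k)+B(k+K,k)].$$
Here $\kappa$ is the cut-set bound, that is, the smallest point-to-point capacity between two satellites. The quantity $\Gamma$ measures how much can travel once around the ring. It is zero if a full lap in either direction takes longer than $T$.

## III. Coded Ring All-Reduce

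### A. Design Principles

A single symbol can be summed by opening the ring at one edge and sending partial sums in both directions from that edge. The satellites opposite the opening learn the sum first, after half a lap. Those next to it wait almost a full lap.

The proposed protocol avoids this wait in two ways.

1. It encodes the $n$ model symbols into $Q\ge n$ coded symbols, which open the ring at different edges. Each satellite decodes from the $n$ coded sums that reach it in time.
2. It adapts the number $q_v$ of coded symbols opened at edge $v$ to the trace. This is its only use of advance knowledge.

### B. Proposed Protocol

Fix integers $q_0,\dots,q_{K-1}\ge0$ with $Q=\sum_vq_v\ge n\ge1$. Define $h:\mathbb Z\to\mathbb Z$ by $h(0)=0$ and $h(v+1)-h(v)=q_{v\bmod K}$. Each *label* $\lambda\in\mathbb Z$ has a unique $e$ with $h(e)\le\lambda<h(e+1)$. Its *window* is $J(\lambda)=\{e+1,\dots,e+K\}$, which contains every satellite once.

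Choose $g_\lambda\in\mathbb F^n$, periodic in $\lambda$ with period $Q$, so that any $n$ consecutive vectors are independent. Vandermonde vectors do this when $|\mathbb F|\ge Q$. A smaller field is handled by grouping symbols into an extension field, which multiplies $n$ and $N$ by the same factor. The same independence condition appears in burst-erasure coding [15].

Define the partial sums
$$P_v^+(\lambda)=\sum_{u\in J(\lambda),\,u\le v}g_\lambda^\top x_u,\qquad P_v^-(\lambda)=\sum_{u\in J(\lambda),\,u\ge v}g_\lambda^\top x_u.$$
The first sum is empty for $\lambda\ge h(v)$, and the second is empty for $\lambda<h(v)-Q$. Satellite $v$ obtains $P_v^\pm(\lambda)$ from $P_{v\mp1}^\pm(\lambda)$ by adding $\mathbf 1\{v\in J(\lambda)\}g_\lambda^\top x_v$. Moreover,
$$g_\lambda^\top S=P_{k-1}^+(\lambda)+\mathbf 1\{k\in J(\lambda)\}g_\lambda^\top x_k+P_{k+1}^-(\lambda).\tag{2}$$

> **Algorithm 1: Coded ring all-reduce.**
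> 1. Link $v\to v+1$ sends $P_v^+(\lambda)$ in the order $\lambda=h(v)-1,\,h(v)-2,\dots$
> 2. Link $v\to v-1$ sends $P_v^-(\lambda)$ in the order $\lambda=h(v)-Q,\,h(v)-Q+1,\dots$
> 3. At each time, each link sends as many of its next symbols as its rate allows and its sender can compute.
> 4. At time $T$, satellite $k$ evaluates (2) for $n$ consecutive labels and solves for $S$.

The rules are invariant under $(v,\lambda)\mapsto(v+K,\lambda+Q)$, so they define a linear protocol on the ring.

For example, take $K=5$, $T=3$, unit rates and delays, and $q_v=1$. Each satellite encodes its input $(a,b,c)$ as $(a,b,c,a+c,b+c)$. After three rounds it knows three cyclically consecutive coded sums, and these determine $S$.

The parameters are chosen by the following linear program, in which $Q=\sum_vq_v$:
$$\begin{aligned}\text{maximize }\ &n\\ \text{subject to }\ &q\ge0,\quad Q\ge n,\\ &q(j,i)+W(j,i)\ge n+Q\quad(0\le j<K,\ 2\le i-j\le2K).\end{aligned}\tag{3}$$
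It has $K+1$ variables and $O(K^2)$ constraints. A rational optimum is multiplied by a common denominator $N$ to give integer parameters.

## IV. Capacity Analysis

A *family* $\mathcal I$ is a nonempty finite multiset of intervals. Let $m$ be its size. Let $\omega$ be its *overlap*, the largest number of times that one edge of the ring is covered, counted with multiplicity. The family is *admissible* if $\omega\le m$.

**Theorem 1 (Linear capacity of every ring).** *For every trace, deadline and field,*
$$C_{\rm lin}=\max_p\ \min_{2\le i-j\le K}\frac{W(j,i)}{2-p(j,i)}=\min_{\mathcal I\ \mathrm{admissible}}\frac{\sum_{[j,i]\in\mathcal I}W(j,i)}{2m-\omega},\tag{4}$$
*where $p$ ranges over probability vectors on the $K$ edges. This number is also the optimal value of (3), and Algorithm 1 attains it.*

*Proof.* See Appendix B. ∎

**Remark 1.** Two choices of family give familiar bounds. A single interval of length $K$ gives the cut-set bound. The $K$ intervals of length $2$ give the volume bound, which says that $2(K-1)n$ symbols must be sent in total. Corollary 1 below shows that intermediate families are also needed.

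**Theorem 2 (Optimality among all codes).** *For every trace,*
$$\kappa/2\le\kappa-\Gamma/2\le C_{\rm lin}\le\kappa,$$
*and $C_{\rm lin}\le C\le\kappa$ over a finite field. In particular, if $\Gamma=0$, then $C=C_{\rm lin}=\kappa$.*

*Proof.* See Appendix C. ∎

**Remark 2.** When $\Gamma=0$, all $K$ satellites can learn the sum of $K$ models within the time needed to send one model between the worst pair. The limit is a min-cut in space and time, not the rate of the slowest link.

We next consider a *uniform ring*. There are $R$ rounds of unit delay, and in round $r$ every link may carry $b_r$ symbols. The designer chooses $n$ and the $b_r$. The *bandwidth cost* is $\beta=\sum_rb_r/n$. With an overhead of $\alpha$ per round, a model of size $I$ and a link rate $\gamma$, the completion time is $R\alpha+\beta I/\gamma$. This is the delay model of [1]. At least $\lfloor K/2\rfloor$ rounds are needed, since this is the diameter of the ring.

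A linear protocol is *coordinate-wise* if it runs a separate scalar protocol for each model coordinate. Different coordinates may use different scalar protocols. This class contains the usual schedules that forward and add chunks.

**Theorem 3 (Round–bandwidth trade-off).** *Let $R\ge\lfloor K/2\rfloor$ and $\nu=2R-K+2$.*

*(a) The least bandwidth cost, over all protocols on a finite field or over linear protocols on any field, is*
$$\beta^\star(R)=\max\left\{\frac R\nu,\ \frac{K-1}K\right\}.$$

*(b) If $R\le K-1$, the least bandwidth cost of a coordinate-wise protocol is*
$$\beta_{\rm cw}(R)=\frac{\lceil K/\nu\rceil(K-2)+K}{2K}.$$

*Proof.* See Appendix D. ∎

**Remark 3.** The ring all-reduce of [1] has the least possible bandwidth cost, but it uses $2K-2$ rounds where $K-1$ are necessary and sufficient for that cost. For $R\le K-1$, coding is strictly better unless $\nu$ divides $K$. At $R=K-2$ and $K\ge4$, we have $\beta^\star=1$ and $\beta_{\rm cw}=3/2-2/K$.

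**Corollary 1 (Independent outages).** *Let all delays be $1$. Let each link have rate $1$ with probability $\theta\in(0,1)$ and rate $0$ otherwise, independently over links and times. Let $T=\lfloor\tau K\rfloor$ with $\tau>0$ fixed, and put*
$$a(x)=\begin{cases}\big(\sqrt{\theta(\tau-x)}-\sqrt{(1-\theta)x}\big)^2,&0\le x\le\theta\tau,\\0,&x>\theta\tau.\end{cases}$$
*As $K\to\infty$, the linear capacity of the realized trace satisfies*
$$\frac{C_{\rm lin}}K\to\min_{0\le x\le1}\frac{2a(x/2)}{2-x}\quad\text{in probability.}$$
*If $\theta\tau\le1$, then $C_{\rm lin}/K$ and, over a finite field, $C/K$ both converge in probability to $2a(1/2)$.*

*Proof.* See Appendix E. ∎

The endpoint $x=1$ is the cut-set bound, and $x=0$ is the volume bound. Since $a'(0^+)=-\infty$, the minimum is never at $x=0$. For large $\tau$ it is not at $x=1$ either, because $2a(1/2)\sim2\theta\tau$ while $a(0)=\theta\tau$. In that regime neither bound is tight for linear protocols.

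## V. Numerical Evaluation

The table evaluates Theorem 3 for an orbit of $K=50$ satellites, as in [1].

| Rounds $R$ | 25 | 32 | 36 | 48 | 49 |
|---|---|---|---|---|---|
| Optimal cost $\beta^\star$ | 12.50 | 2.00 | 1.50 | 1.00 | 0.98 |
| Coordinate-wise cost $\beta_{\rm cw}$ | 12.50 | 2.42 | 1.94 | 1.46 | 0.98 |

Take $\alpha=0.01$ s and $I/\gamma=0.05$ s, again as in [1], and ignore encoding time. The 98-round algorithm of [1] takes $1.029$ s. The optimum is $0.420$ s, attained at $R=32$, and the best coordinate-wise protocol takes $0.427$ s. Most of the saving here comes from using fewer rounds. The gain from coding is larger when the number of rounds is prescribed, as the table shows.

## VI. Conclusion

We determined the linear all-reduce capacity of a ring with known time-varying rates and delays, for every deadline. An erasure code followed by first-in first-out forwarding attains it. The protocol is optimal among all codes on uniform rings, and on every ring that a signal cannot circle by the deadline.

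Three questions are not settled here. We do not know whether nonlinear codes can exceed (4) in the remaining cases, although Theorem 2 limits their gain to a factor of two. We have not treated traces that are unknown when $q$ is chosen. We have also assumed exact arithmetic.

## Appendix

### A. Preliminaries

**Lemma 1 (Cuts).** *Let $[j,i]$ be short. In any $(n,N)$-protocol there are a satellite $k$ with $j<k<i$ and a set $Y$ of at most $NW(j,i)$ transmitted symbols with the following property. The symbols $Y$ and the inputs $x_{j+1},\dots,x_{i-1}$ determine everything that $k$ sends or receives. For a linear protocol the dependence is linear.*

*Proof.* Choose $k$ and two profiles attaining $W(j,i)$. Join the profiles at $k$ to get
$$0=t_j\le\dots\le t_k=T+1\ge\dots\ge t_i=0.$$
Let $Y$ consist of the symbols counted by the two sums in (1).

We show, by induction on arrival time, that every symbol reaching a satellite $v\in\{j+1,\dots,i-1\}$ before time $t_v$ is determined. Suppose that it was sent by the neighbor $u$ at time $s$.

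- If $s\ge t_u$, then $t_u<t_v$. So $u$ is the neighbor farther from $k$, and the symbol belongs to $Y$.
- If $s<t_u$, then $j<u<i$. The symbol is a function of $x_u$ and of symbols that reached $u$ by time $s$. These are determined by the induction hypothesis.

Since $t_k=T+1$, all symbols received by $k$ are determined, and hence so are all those it sends. ∎

**Lemma 2 (Uncrossing).** *Every admissible family can be replaced by a family of short intervals with the same size, the same coverage of every edge, and no larger total weight. Every short interval has weight at least $\kappa$.*

*Proof.* We first show that, for $j\le j'<k'\le k$,
$$A(j,k')+A(j',k)\le A(j,k)+A(j',k').\tag{5}$$
Let $t$ and $t'$ be optimal profiles for the two terms on the right. Their pointwise maximum and minimum are profiles for the two terms on the left. The function $c_v^+(s,t)$ is a nonnegative combination of products $f(s)g(t)$, with $f$ nonincreasing and $g$ nondecreasing. By the rearrangement inequality,
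$$c_v^+(s\vee s',t\vee t')+c_v^+(s\wedge s',t\wedge t')\le c_v^+(s,t)+c_v^+(s',t').$$
Summing over $v$ gives (5). The mirror inequality holds for $B$.

Next, for intervals $[j,i]$ and $[j',i']$ with $j<j'<i'<i$, we claim that
$$W(j,i')+W(j',i)\le W(j,i)+W(j',i').\tag{6}$$
Let $k$ and $k'$ attain $W(j,i)$ and $W(j',i')$.

- If $k>k'$, use $k'$ for $[j,i']$ and $k$ for $[j',i]$. The $B$-terms are unchanged, and (5) bounds the $A$-terms.
- If $k\le k'$, use $k$ for $[j,i']$ and $k'$ for $[j',i]$. The $A$-terms are unchanged, and the mirror of (5) bounds the $B$-terms.

Now suppose that an admissible family contains an interval $[j,i]$ with $i-j>K$. This interval covers edge $j$ of the ring at least twice. Since $\omega\le m$, some other member does not cover that edge. After translation by a multiple of $K$, that member is $[j',i']$ with $j<j'<i'\le j+K<i$.

Replace the two intervals by $[j,i']$ and $[j',i]$. The coverage is unchanged, and by (6) the weight does not increase. The sum of the squared lengths strictly decreases. Repeating this step therefore ends in a family of short intervals.

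Finally, lengthening a route enlarges the set of profiles in (1), so it cannot increase $A$ or $B$. For a short interval this gives $W(j,i)\ge W(j,j+K)\ge\kappa$. ∎

**Lemma 3 (Forwarding).** *Run Algorithm 1 with all rates multiplied by $N$. For each $k$ there are $j<k<i$ such that, at time $T$, satellite $k$ can evaluate (2) for all labels with*
$$h(j)-NA(j,k)\le\lambda<h(i)-Q+NB(i,k).$$

*Proof.* Let $D_v(t)$ be the number of symbols that link $v\to v+1$ delivers before time $t$. Satellite $v$ can compute the first $h(v)-h(v-1)$ symbols of its clockwise list at time $0$. Each symbol received from $v-1$ lets it compute the next one.

Consider the sending times on this link whose arrival time is less than $t$. As there is no overtaking, they form an initial segment of all sending times. If the link uses its full rate at all of them, then
$$D_v(t)=Nc_v^+(0,t).$$
Otherwise, let $s-1$ be the last of them at which it does not. By time $s-1$ the link has sent everything available, and at the later times of the segment it is full. Hence $s<t$ and
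$$D_v(t)=h(v)-h(v-1)+D_{v-1}(s)+Nc_v^+(s,t).$$

Start from $D_{k-1}(T+1)$ and iterate. The time argument strictly decreases, so the first case occurs at some link $j\to j+1$. The times encountered form a profile for $A(j,k)$. Therefore
$$D_{k-1}(T+1)\ge h(k-1)-h(j)+NA(j,k).$$
So $k$ knows $P_{k-1}^+(\lambda)$ for every $\lambda\ge h(j)-NA(j,k)$, including the labels for which this sum is empty.

The mirror argument gives an $i>k$ for which link $k+1\to k$ delivers at least $h(i)-h(k+1)+NB(i,k)$ symbols. So $k$ knows $P_{k+1}^-(\lambda)$ for every $\lambda<h(i)-Q+NB(i,k)$. ∎

**Lemma 4 (Conservation).** *In a linear protocol, each edge $v$ has an $\mathbb F^n$-valued linear function $F_v$ of the symbols on its two links such that*
$$F_v-F_{v-1}=x_v-\mathbf 1\{v=0\}S\qquad(v\bmod K).\tag{7}$$

*Proof.* We assign a vector $a_\mu\in\mathbb F^n$ to every symbol $\mu$, in decreasing order of sending time. If $\mu$ is received by $v$, put
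$$a_\mu=\sum_{\eta\text{ sent by }v}\rho_{\eta\mu}a_\eta+\mathbf 1\{v=0\}\,o_\mu.$$
Here $\rho_{\eta\mu}$ is the coefficient of $\mu$ in the encoder of $\eta$, and $o_\mu$ is the coefficient vector of $\mu$ in the decoder of satellite $0$. The definition is valid because $\rho_{\eta\mu}=0$ unless $\eta$ is sent after $\mu$.

Substituting the encoders of $v$, and the decoder when $v=0$, gives
$$\sum_{\eta\text{ sent by }v}a_\eta\eta+\mathbf 1\{v=0\}S=G_vx_v+\sum_{\mu\text{ received by }v}a_\mu\mu\tag{8}$$
for some matrix $G_v$. Sum (8) over the ring. Each symbol appears once on each side, so $S=\sum_vG_vx_v$ for all inputs. Thus every $G_v$ is the identity.

Let $F_v$ be the sum of $a_\mu\mu$ over link $v\to v+1$, minus the same sum over link $v+1\to v$. Then (8) is exactly (7). ∎

### B. Proof of Theorem 1

Let $C_1$ be the max–min expression in (4). Let $C_2$ be the infimum over admissible families, and let $C_3$ be the value of (3). We prove
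$$C_{\rm lin}\le C_1\le C_2\le C_3\le C_{\rm lin}.$$

*Step 1: $C_{\rm lin}\le C_1$.* Fix a linear $(n,N)$-protocol with $n\ge1$. Regard all quantities as linear maps of the inputs, and write $\operatorname{rk}$ for their joint rank. For $0\le v<K$, put
$$d_v=\operatorname{rk}(S,F_0,\dots,F_v)-\operatorname{rk}(S,F_0,\dots,F_{v-1})\in[0,n].$$
By (7), $S$ and the $F_v$ determine all inputs. Hence $\sum_vd_v=(K-1)n$, and $p_v=1-d_v/n$ is a probability vector.

A short interval $[j,i]$ covers distinct edges of the ring. By submodularity of rank,
$$\operatorname{rk}(S,F_j,\dots,F_{i-1})\ge n+\sum_{v=j}^{i-1}d_{v\bmod K}=n\,\big(i-j+1-p(j,i)\big).$$

Take $k$ and $Y$ from Lemma 1. Then $Y$ and $x_{j+1},\dots,x_{i-1}$ determine the output $S$ of satellite $k$, and they determine $F_k$. By (7) they determine all of $F_j,\dots,F_{i-1}$. Therefore
$$NW(j,i)+(i-j-1)n\ge n\,\big(i-j+1-p(j,i)\big).$$
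This says that $n/N\le W(j,i)/(2-p(j,i))$ for every short interval.

*Step 2: $C_1\le C_2$.* Let $p$ attain $C_1$, and let $\mathcal I$ be admissible. By Lemma 2 we may assume that its intervals are short. Then
$$\sum_{\mathcal I}W(j,i)\ge C_1\sum_{\mathcal I}\big(2-p(j,i)\big)\ge C_1(2m-\omega).$$

*Step 3: $C_2\le C_3$.* Program (3) is feasible, and its constraints with $i=j+K$ bound $n$. Its dual has a variable $y_{ji}\ge0$ for each interval constraint and a variable $z\ge0$ for $Q\ge n$. The dual minimizes $\sum y_{ji}W(j,i)$ subject to
$$\sum y_{ji}+z=1,\qquad \sum y_{ji}\,\chi_{ji}(e)\le\sum y_{ji}-z\quad\text{for every edge }e.$$
Here $\chi_{ji}(e)$ is the number of times that $[j,i]$ covers $e$. These constraints force $y\ne0$.

Clear the denominators of a rational optimum. We obtain a family $\mathcal I$ of size $m$ and an integer $s\ge0$ with $\omega\le m-s$ and $C_3=\sum_{\mathcal I}W/(m+s)$. This family is admissible, and $m+s\le2m-\omega$. Hence
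$$C_3\ge\frac{\sum_{\mathcal I}W}{2m-\omega}\ge C_2.$$

*Step 4: $C_3\le C_{\rm lin}$.* Assume $C_3>0$, since otherwise there is nothing to prove. Multiply a rational optimum of (3) by $N$ to obtain integers $q$, $Q$ and $n=NC_3$. Then
$$h(i)-h(j)+NW(j,i)\ge n+Q$$
whenever $2\le i-j\le2K$. The inequality also holds for $i-j>2K$, because then $h(i)-h(j)\ge2Q\ge n+Q$.

By Lemma 3, each satellite $k$ obtains $g_\lambda^\top S$ for at least
$$h(i)-h(j)-Q+N\,[A(j,k)+B(i,k)]\ge n$$
consecutive labels. It therefore recovers $S$.

All four quantities are thus equal, and the family of Step 3 attains the infimum $C_2$. ∎

### C. Proof of Theorem 2

Taking $i=j+K$ in the first formula of (4) gives $C_{\rm lin}\le\kappa$.

For an arbitrary protocol over a finite field, apply Lemma 1 to $[j,j+K]$ and fix all inputs except $x_j$. The set $Y$ then determines $S$, and hence $x_j$. So $n\le NW(j,j+K)$ for every $j$, which gives $C\le\kappa$.

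For the lower bound, let $\mathcal I$ be admissible and put $s=m-\omega$. Let $k$ attain $\Gamma$. Add to $\mathcal I$ a further $s$ copies of $[k-K,k+K]$. Each copy has weight at most $\Gamma$ and covers every edge twice. The new family has size $m+s$ and overlap $\omega+2s=m+s$, so it is admissible. By Lemma 2,
$$\sum_{\mathcal I}W+s\Gamma\ge(m+s)\kappa.$$
Since $s\le m$ and $m+s=2m-\omega$, it follows that
$$\frac{\sum_{\mathcal I}W}{2m-\omega}\ge\kappa-\frac\Gamma2.$$
Theorem 1 gives $C_{\rm lin}\ge\kappa-\Gamma/2$.

Finally, for $j<k<j+K$ we have $A(k-K,k)\le A(j,k)$ and $B(k+K,k)\le B(j+K,k)$. Thus $\Gamma\le\kappa$. ∎

### D. Proof of Theorem 3

*Part (a), achievability.* Take unit rates and $T=R$. A profile over $\ell$ links costs $\sum_v(t_{v+1}-t_v-1)_+\ge R+1-\ell$. Hence $W(j,j+\ell)\ge2R+2-\ell$. With $p$ uniform, Theorem 1 gives
$$C_{\rm lin}\ge\min_{2\le\ell\le K}\frac{2R+2-\ell}{2-\ell/K}=\min\left\{\nu,\ \frac{RK}{K-1}\right\},$$
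because the ratio is monotone in $\ell$. Algorithm 1 has bandwidth cost $R/C_{\rm lin}\le\beta^\star(R)$.

*Part (a), the bound $\beta\ge R/\nu$.* Allow arbitrary $b_r$. A strictly increasing profile over $\ell\le R+1$ links counts every sending time once, except the $\ell-1$ times $t_v-1$ with $j<v<k$. These can be any $\ell-1$ of the $R$ rounds.

Omitting the rounds with the largest $b_r$ shows that $A$ and $B$ over $\ell$ links are at most $\frac{R+1-\ell}R\sum_rb_r$. Use $\ell=\lfloor K/2\rfloor$ in one direction and $\ell=\lceil K/2\rceil$ in the other. Theorem 2 gives $n\le\kappa\le\frac\nu R\sum_rb_r$.

*Part (a), the bound $\beta\ge(K-1)/K$.* It suffices to show that at least $2(K-1)n$ symbols are sent, since at most $2K\sum_rb_r$ can be. For linear protocols this follows from Theorem 1, using the $K$ intervals of length $2$.

For an arbitrary protocol over a finite field, take independent uniform inputs and measure entropy in symbols. Let $Z_v$ be the list of symbols on edge $v$, and let $Z=(Z_0,\dots,Z_{K-1})$.

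The list $Z$ determines the inputs. Indeed, suppose that $x$ and $x'$ produce the same $Z$. By induction on time, replacing $x_v$ by $x'_v$ in $x$ leaves $Z$ unchanged. Every other satellite then gives the same output, so $x_v=x'_v$. It follows that $H(Z\mid S)=(K-1)n$.

Suppose that satellite $k$ receives $n_k$ symbols. These symbols and $x_k$ determine $(Z_{k-1},Z_k,S)$. Hence
$$H(Z_{k-1},Z_k\mid S)\le n+n_k-H(S)=n_k.$$
Each $Z_v$ belongs to two of these pairs. Shearer's inequality [16] gives $\sum_kn_k\ge2H(Z\mid S)=2(K-1)n$.

*Part (b), achievability.* Put $M=\lceil K/\nu\rceil$. Partition the ring into $M$ nonempty arcs of at most $\nu$ satellites each. For an arc $\{k_1,\dots,k_2\}$, choose an integer $u$ with
$$k_2-R\le u\le k_1+R-K+1.$$
Such a $u$ exists because $k_2-k_1\le\nu-1$. Since $R\le K-1$, the window $\{u,\dots,u+K-1\}$ contains the arc.

Send partial sums clockwise from $u$ to $k_2$, and anticlockwise from $u+K-1$ to $k_1$. Within $R$ rounds the whole arc learns the scalar sum, at a cost of $K-2+(k_2-k_1+1)$ symbols. All arcs together use $M(K-2)+K$ symbols.

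Apply the $2K$ rotations and reflections of this protocol to $2K$ different coordinates. In each round all links then have the same load, and $\sum_rb_r=M(K-2)+K$. This attains $\beta_{\rm cw}(R)$.

*Part (b), converse.* It suffices to show that every scalar linear protocol sends at least $M(K-2)+K$ symbols.

Run the protocol on the infinite line, where node $v$ follows the rules of satellite $v\bmod K$ and has its own input $\xi_v$. The output at $k$ is $\sum_u\Phi(u,k)\xi_u$, with $\Phi(u,k)=0$ for $|u-k|>R$. Periodic inputs reproduce the ring, so $\sum_w\Phi(u+wK,k)=1$ for every $u$. Let $l_k$ and $r_k$ be the least and greatest $u$ with $\Phi(u,k)\ne0$. Then
$$k-R\le l_k,\qquad r_k\le k+R,\qquad r_k-l_k\ge K-1.$$
As $R\le K-1$, these imply $l_k\le k\le r_k$.

Fix $v$ and set the inputs to the right of $v$ to zero. The outputs at nodes $k>v$ are then linear functions of the symbols on link $v\to v+1$. Outputs with distinct values $l_k\le v$ are linearly independent. So this link carries at least as many symbols as there are such values. Summing over one period gives the following fact and its mirror image.

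> If a set of nodes $k$ has values $l_k$ that are distinct modulo $K$, then at least $\sum(k-l_k)$ symbols are sent clockwise. If the values $r_k$ are distinct modulo $K$, then at least $\sum(r_k-k)$ symbols are sent anticlockwise.

For $k\in\mathbb Z$, define
$$\bar r(k)=\max_{k'\le k}r_{k'},\qquad u(k)=\max\{k'':l_{k''}\le\bar r(k)-K+1\},\qquad\psi(k)=u(k)+1.$$
The displayed bounds on $l_k$ and $r_k$ give $k\le u(k)\le k+\nu-1$. Also, $\psi$ commutes with translation by $K$.

Choose a cycle $k_1,\dots,k_L$ of $\psi$ modulo $K$, with distinct residues. The sum $\sum_s(\psi(k_s)-k_s)$ is a positive multiple of $K$, and each term is at most $\nu$. Hence $L\ge M$.

The residue of $\bar r(k_s)$ determines that of $\psi(k_s)$. So does the residue of $l_{u(k_s)}$, because $u(k_s)$ is the greatest node with that value of $l$. Both lists of residues therefore consist of distinct elements. Moreover, $\bar r(k_s)$ equals $r_{k'}$ for some $k'\le k_s$. By the fact above, the number of symbols sent is at least
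$$\sum_{s=1}^L\big[u(k_s)-l_{u(k_s)}+\bar r(k_s)-k_s\big]\ge\sum_{s=1}^L\big[\psi(k_s)-k_s+K-2\big]\ge K+M(K-2).\qquad∎$$

### E. Proof of Corollary 1

We use the following theorem of Seppäläinen [17]. Give the horizontal edges of $\mathbb Z^2$ independent Bernoulli$(\theta)$ costs, and give the vertical edges cost zero. For $u,v>0$, the least cost of an up-right path from the origin to $(\lfloor uK\rfloor,\lfloor vK\rfloor)$, divided by $K$, converges almost surely to $\big((\sqrt{\theta u}-\sqrt{(1-\theta)v})_+\big)^2$.

Consider $A(j,j+\ell)$ with $\ell\le K$. It is zero if $\ell>T$. Otherwise, the profile may be taken strictly increasing between $j$ and $j+\ell$. Indeed, if some increment is zero, shift the intermediate times by one toward the nearest increment that is at least $2$. This does not increase the cost.

A strictly increasing profile is an up-right path to $(T+1-\ell,\ell-1)$. Its horizontal edge at $(w,y)$ costs the rate of link $j+y\to j+y+1$ at time $w+y$. These costs are independent.

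By the cited theorem and bounded convergence, $\mathbb E A(j,j+\lfloor xK\rfloor)/K\to a(x)$ for $0<x\le1$. Also, $\mathbb EA(j,j+1)/K\to a(0)$. The mean is monotone in $\ell$ and $a$ is continuous, so the convergence is uniform.

Changing all rates at one sending time changes $A$ by at most $1$. McDiarmid's inequality and a union bound now give
$$\max_{j,\ 1\le\ell\le K}\left|\frac{A(j,j+\ell)}K-a\!\left(\frac\ell K\right)\right|\to0\quad\text{in probability.}$$
The same holds for $B$. The function $a$ is convex, so $W(j,j+\ell)/K-2a(\ell/2K)\to0$ in probability, uniformly over short intervals.

In (4), the uniform choice of $p$ gives the claimed lower bound. For any $p$ and $\ell$, some $j$ has $p(j,j+\ell)\le\ell/K$, and this gives the matching upper bound.

If $\theta\tau\le1$, then $a(1)=0$. Hence $\Gamma/K\to0$ and $\kappa/K\to2a(1/2)$ in probability, and Theorem 2 completes the proof. ∎

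## References

[1] Y. Shi, L. Zeng, J. Zhu, Y. Zhou, C. Jiang, and K. B. Letaief, "Satellite federated edge learning: Architecture design and convergence analysis," arXiv:2404.01875, 2024.

[2] P. Patarasuk and X. Yuan, "Bandwidth optimal all-reduce algorithms for clusters of workstations," *J. Parallel Distrib. Comput.*, vol. 69, 2009.

[3] Y. Zhou and H. Sun, "On the computation rate of All-Reduce," arXiv:2602.22482.

[4] "A theory of collective communications," arXiv:2612.45381.

[5] N. Ballan and R. Cohen, "DualColl: Throughput-optimal bandwidth-bound collective communications via fractional tree packing," arXiv:2610.15704.

[6] Z. Cai et al., "Synthesizing optimal collective algorithms," in *Proc. PPoPP*, 2021.

[7] "Chunk granularity and load tradeoffs for AllReduce on even square tori," arXiv:2612.38332.

[8] L. Zhao et al., "Efficient direct-connect topologies for collective communications," in *Proc. NSDI*, 2025.

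[9] P. Chen et al., "Don't let a few network failures slow the entire AllReduce," arXiv:2606.01680.

[10] F. Fazel, A. Burchard, and J. Liebeherr, "Performance analysis of distributed training with Ring AllReduce," arXiv:2611.39177.

[11] R. Ahlswede, N. Cai, S.-Y. R. Li, and R. W. Yeung, "Network information flow," *IEEE Trans. Inf. Theory*, vol. 46, 2000.

[12] A. Ramamoorthy and M. Langberg, "Communicating the sum of sources over a network," *IEEE J. Sel. Areas Commun.*, vol. 31, 2013.

[13] B. K. Rai and B. K. Dey, "On network coding for sum-networks," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[14] S. Munim and A. Ramamoorthy, "Communication-efficient distributed training via ring-based coded approximate All-Reduce," arXiv:2609.23898.

[15] H. D. L. Hollmann and L. M. G. M. Tolhuizen, "Optimal codes for correcting a single (wrap-around) burst of erasures," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

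[16] F. R. K. Chung, R. L. Graham, P. Frankl, and J. B. Shearer, "Some intersection theorems for ordered sets and graphs," *J. Combin. Theory Ser. A*, vol. 43, 1986.

[17] T. Seppäläinen, "Exact limiting shape for a simplified model of first-passage percolation on the plane," *Ann. Probab.*, vol. 26, 1998.
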